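# RCA: Recovering Independent Components under an Unknown Radial Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $X=\mu+\xi AS$, where $S$ has independent coordinates and $\xi>0$ is an unknown radial scale. It contains both the elliptical family and the independent component model. We show that an elliptical block is the only obstruction to recovering $A$. If $\xi$ is independent of $S$ and $d\ge3$, the columns of $A$ are identified exactly when at most one coordinate of $S$ is Gaussian. If the coordinates are symmetric and $d\ge5$, the same holds when $\xi$ depends arbitrarily on $S$, so spatial signs alone determine $A$. Neither theorem assumes moments, densities or genericity. The first fails for $d=2$ and the second for $d=3$. For Gaussian scale mixtures, which include Student, stable and Laplace coordinates, a polynomial-time estimator based on spatial signs attains the minimax rate $\sqrt{d/n}$ in spectral norm once $n$ exceeds a power of $d$.

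## 1 Introduction

A basic task of multivariate analysis is to decompose a random vector into simple components. This paper treats that task when each observation has been multiplied by its own unknown positive number. We observe $n$ copies of
$$X=\mu+\xi AS\in\mathbb R^d,\tag{1.1}$$
where $A$ is invertible and the *sources* $S_1,\dots,S_d$ are independent. We want the columns of $A$, up to order and scale, and call this problem radial component analysis (RCA).

A common scale arises as market-wide volatility in finance and as subject-level amplitude in imaging. It makes the coordinates of $A^{-1}X$ dependent, and it can destroy every moment.

Two special cases are well understood. Gaussian sources give the elliptical family. For it, Han and Liu (2018) proposed elliptical component analysis (ECA). They showed that self-normalization removes $\xi$ and recovers the leading eigenvectors of $AA^T$ at Gaussian rates. Nothing beyond $AA^T$ is identified in that family, and all directions have the same tail.

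A constant scale gives independent component analysis (ICA). There the Darmois–Skitovich theorem identifies all of $A$ when at most one source is Gaussian (Comon, 1994; Eriksson and Koivunen, 2004). Auddy and Yuan (2023) obtained optimal high dimensional rates assuming more than eight moments. Anderson et al. (2015) gave a polynomial-time method assuming slightly more than one.

Two problems remain between these cases. First, the Darmois–Skitovich theorem needs exact independence, which a common scale destroys. This is a central objection to the use of ICA in econometrics (Montiel Olea et al., 2022). Secondly, self-normalization discards the length of each observation, and it is unclear how much of $A$ survives.

We show that all of it survives. (i) With an independent scale and $d\ge3$, the identifiability criterion of ICA holds unchanged. (ii) With symmetric sources and $d\ge5$, it holds even if only the direction of $X-\mu$ is observed. (iii) For Gaussian scale mixtures, directions suffice to estimate $A$ efficiently, at the rate that is optimal when $\xi$ is known. Table 1 compares the three settings.

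Table 1: ECA, ICA and RCA. The dimension and symmetry conditions for RCA are in Theorems 3.1 and 4.1.

| | ECA | ICA | RCA |
|---|---|---|---|
| radial scale | unknown | constant | unknown |
| sources | Gaussian | arbitrary | arbitrary |
| target | eigenvectors of $AA^T$ | columns of $A$ | columns of $A$ |
| identified when | eigenvalues are distinct | at most one Gaussian source | at most one Gaussian source |

### 1.1 Related Works

The closest work is Mesters and Zwiernik (2024). They identify $A$, in models that include common and multiple scales, from zero patterns in a higher order moment or cumulant tensor. That tensor must exist and satisfy a genericity condition. Hyvärinen and Hurri (2004) and Kawanabe and Müller (2005) proposed estimators for sources with dependent variances. Li et al. (2022) studied the spectrum of the sign covariance matrix under a model of the form (1.1). To our knowledge, no necessary and sufficient condition for identifiability was available.

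Kotlarski (1966) and Letac (1981) showed that three or more independent variables with a uniformly distributed direction are Gaussian. This is the case of Theorem 4.1 in which one of the two representations is entirely Gaussian.

Several ideas in our proofs are borrowed. Deducing moments from independence, and normality from constant regression, are classical techniques (Kagan et al., 1973). The compactness step in Theorem 4.1 is an argument of Furstenberg. The estimator draws on the eigenmatrices of Cardoso and Souloumiac (1993), the Fantope of Vu et al. (2013), and the convexity analysis of Tyler's estimator in Franks and Moitra (2020).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_{\mathsf F}$ for the spectral and Frobenius norms. The spatial sign is $\operatorname{sgn}(x)=x/\|x\|$, with $\operatorname{sgn}(0)=0$. We set $0^{\mathrm i\tau}=0$ for every real $\tau$, including $\tau=0$. The vector $x_{-k}$ is $x$ without its $k$-th entry, and $\mathbb E[U;\mathcal E]=\mathbb E[U1_{\mathcal E}]$. A scaled permutation is a permutation matrix times an invertible diagonal matrix. Constants $C,c>0$ may change from line to line.

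### 1.3 Paper Organization

Section 2 gives definitions and the results we quote. Sections 3 and 4 treat independent and arbitrary scales. Section 5 gives the efficient estimator. Proofs are in Appendix A.

## 2 Background

### 2.1 Component Vectors

A *component vector* is $Y=AS$, where $A$ is invertible, the sources are independent and non-constant, and any source with a finite mean has mean zero. No source is required to have a mean.

Given two component vectors $AS$ and $A'S'$, a column of either matrix is *shared* if it is proportional to a column of the other. The two vectors *agree up to a Gaussian block* if

- every unshared column of either matrix multiplies a Gaussian source, and
- the unshared columns of $A$ and those of $A'$ span the same subspace.

That subspace cannot be a line. So if at most one $S_j$ is Gaussian, agreement means $A'=AP$ for a scaled permutation $P$. Conversely, two Gaussian sources can be standardized and rotated without changing the law of $AS$.

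### 2.2 Classical Results

We use the following facts.

**(C1)** (Darmois–Skitovich.) If the $S_j$ are independent and $\sum a_jS_j$ is independent of $\sum b_jS_j$, then $S_j$ is Gaussian whenever $a_jb_j\ne0$.

**(C2)** (Marcinkiewicz.) A law whose log characteristic function is a polynomial near zero is Gaussian. See Kagan et al. (1973) for (C1) and (C2).

**(C3)** Let $G$ be the closure of a group generated by orthogonal reflections and acting irreducibly on $\mathbb R^d$. If $G$ is infinite, then $G=O(d)$ (Eaton and Perlman, 1977). If $G$ is finite and $d\ge5$, it has type A, B, D or E. The unit normals of two distinct reflections in $G$ then have absolute inner product $0$, $1/2$ or $1/\sqrt2$ (Humphreys, 1990, Chapter 2).

**(C4)** If the law of $Y$ charges no proper subspace, there is $\Sigma\succ0$, unique up to scale, such that $\theta=\operatorname{sgn}(\Sigma^{-1/2}Y)$ satisfies $\mathbb E\theta\theta^T=I/d$ (Tyler, 1987; Dümbgen and Tyler, 2005).

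**(C5)** If $\phi$ is the polar angle of a nondegenerate $N_2(0,\Sigma)$ vector, then $2\phi$ is wrapped Cauchy (Kent and Tyler, 1988). For $m\ge1$,
$$\mathbb Ee^{2\mathrm im\phi}=\Big(\frac{\Sigma_{11}-\Sigma_{22}+2\mathrm i\Sigma_{12}}{\operatorname{Tr}\Sigma+2\sqrt{\det\Sigma}}\Big)^m.$$

## 3 RCA: Independent Scale Setting

In this section $\xi$ is independent of $S$, and we take $\mu=0$. The center is itself identified if the sources are symmetric or if $\mathbb E\|X\|<\infty$. Otherwise we regard it as known.

**Theorem 3.1.** Let $d\ge3$, and let $AS$ and $A'S'$ be component vectors. Let $\xi>0$ be independent of $S$, and $\xi'>0$ independent of $S'$. If
$$\xi AS\overset{\mathsf d}=\xi'A'S',$$
then $AS$ and $A'S'$ agree up to a Gaussian block. Thus $A$ is identified up to a scaled permutation if and only if at most one source is Gaussian.

**Remark 3.2.** The bound $d\ge3$ is sharp. Let $U$ be uniform on $[-1,1]^2$ and $H=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, so that $HU$ is uniform on the $\ell_1$ ball. If $\xi$ is an independent Gamma(3) variable, $\xi HU$ has density
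$$\int_{\|x\|_1}^\infty\frac{r^2e^{-r}}2\cdot\frac{dr}{2r^2}=\frac14e^{-|x_1|-|x_2|}.$$
So two mixed uniform sources with a common scale have the law of two independent Laplace sources.

One cannot simply deconvolve the scale, because $\mathbb E\xi^{\mathrm i\tau}$ may vanish outside a short interval. We therefore use only frequencies near zero. A bounded Borel function $h$ has *degree* $\mathrm i\tau$ if $h(0)=0$ and $h(rx)=r^{\mathrm i\tau}h(x)$ for $r>0$. Write $Y\approx Y'$ if there are $\tau_0>0$ and a function $\chi$ with $\chi(0)=1$ such that
$$\mathbb Eh(Y)=\chi(\tau)\,\mathbb Eh(Y')\quad\text{for all }|\tau|<\tau_0\text{ and all }h\text{ of degree }\mathrm i\tau.\tag{3.1}$$
Taking $h=\|\cdot\|^{\mathrm i\tau}$ shows that, near zero, $\chi$ is continuous and $\chi(-\tau)=\overline{\chi(\tau)}$. The relation is symmetric and is preserved by invertible linear maps.

**Proposition 3.3.** In dimension at least three, component vectors with $Y\approx Y'$ agree up to a Gaussian block.

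Theorem 3.1 follows by taking $\chi(\tau)=\mathbb E\xi'^{\,\mathrm i\tau}/\mathbb E\xi^{\mathrm i\tau}$. The main step in the proposition is to show that (3.1) forces every unshared source to have moments of all orders.

## 4 RCA: Arbitrary Scale Setting

We now let $\xi$ depend on $S$ in any way, with $\mu$ known. The only usable information is then $\operatorname{sgn}(X-\mu)=\operatorname{sgn}(AS)$. This setting includes every nondegenerate elliptical law without an atom at its center.

**Theorem 4.1.** Let $d\ge5$, and let $AS$ and $A'S'$ be component vectors with symmetric sources. If
$$\operatorname{sgn}(AS)\overset{\mathsf d}=\operatorname{sgn}(A'S'),$$
then they agree up to a Gaussian block. Thus the spatial sign identifies $A$ up to a scaled permutation if and only if at most one source is Gaussian.

**Remark 4.2.** The theorem fails for $d\le3$. Remark 3.2 covers $d=2$. If $\varepsilon$ is an independent random sign, then $(\xi HU,\varepsilon)$ and $(HU,\varepsilon/\xi)$ are component vectors in $\mathbb R^3$. They have the same spatial sign, different columns, and no Gaussian source. We have not settled $d=4$, nor the case of asymmetric sources.

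Identification gives a general estimator. Choose a component vector $\widehat A_n\widehat S^{(n)}$ with symmetric sources whose sign law minimizes, to within $1/n$, the Prokhorov distance to the empirical sign law.

**Corollary 4.1.** Fix $d\ge5$. If the sources are symmetric and atomless, and at most one is Gaussian, then almost surely the lines spanned by the columns of $\widehat A_n$ converge to those of $A$, up to order.

## 5 RCA via a Computationally Efficient Program

The minimum distance program is not practical. We give an efficient method for
$$Y=A\operatorname{diag}(\sigma)Z,\qquad Z\sim N_d(0,I),\qquad \sigma\in(0,\infty)^d\text{ independent of }Z.$$
For $M\ge5$, let $\mathcal M(M)$ be the class of such models in which, for all $j\ne k$,
$$\mathbb E(\sigma_j/\sigma_k)^{1/M}\le M,\qquad\operatorname{Var}\log(\sigma_j/\sigma_k)\ge1/M.\tag{5.1}$$
Independent sources drawn from any finite list of Student, non-Gaussian symmetric stable, and Laplace laws satisfy (5.1) with $M$ free of $d$. The $\sigma_j$ may also be dependent. We use only the signs of $Y_1,\dots,Y_n$, so the radial scales may be chosen by an adversary.

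### 5.1 A Constrained Fantope

Let $\mathrm{Sym}_d$ be the symmetric matrices with the Frobenius inner product, and put $L_N(H)=(NH+HN)/2$. Among self-adjoint operators on $\mathrm{Sym}_d$, define
$$\mathcal F=\{\Pi:\ 0\preceq\Pi\preceq\mathrm{Id},\ \ \langle L_N,\Pi\rangle=\operatorname{Tr}N\text{ for all }N\in\mathrm{Sym}_d\}.$$
This set is invariant under orthogonal changes of coordinates. It contains the projection $\Pi^*$ onto the diagonal matrices.

**Theorem 5.1.** Let $\theta=\operatorname{sgn}(\operatorname{diag}(\sigma)Z)$, and define
$$\mathcal K(H)=\mathbb E[(\theta^TH\theta)\,\theta\theta^T],\qquad\gamma=\tfrac13\min_{j\ne k}\mathbb E(\theta_j^4+\theta_k^4-6\theta_j^2\theta_k^2).$$
Then $\gamma>0$ unless $\sigma_j=\sigma_k$ almost surely for some $j\ne k$. Moreover,
$$\langle\mathcal K,\Pi^*-\Pi\rangle\ge\frac\gamma2\|\Pi-\Pi^*\|_{\mathsf F}^2\quad\text{for all }\Pi\in\mathcal F.$$

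The operator $\mathcal K$ is a fourth order analogue of the matrix used by ECA. The linear constraints in $\mathcal F$ let the sources have very different tails.

### 5.2 A Computationally Efficient Algorithm

Assume $n$ is even, and let $\operatorname{avg}_1$ and $\operatorname{avg}_2$ denote averages over the two halves of the sample. For $j<k$ put
$$\zeta_{jk}(x)=\frac{(x_j+\mathrm ix_k)^2}{x_j^2+x_k^2+\eta\|x\|^2},\qquad f_{jk}=(\operatorname{Im}\zeta_{jk},\ \operatorname{Im}\zeta_{jk}^2)^T,\qquad\eta=n^{-1/4}.$$

**Algorithm 1.**

1. Find an invertible $W_0$ such that $\widehat\theta_i=\operatorname{sgn}(W_0Y_i)$ satisfy $\|\operatorname{avg}_1\widehat\theta\widehat\theta^T-I/d\|_{\mathsf F}\le1/n$.
2. Set $\widehat{\mathcal K}(H)=\operatorname{avg}_1(\widehat\theta^TH\widehat\theta)\widehat\theta\widehat\theta^T$. Find $\widehat\Pi\in\mathcal F$ maximizing $\langle\widehat{\mathcal K},\Pi\rangle$ to within $1/n$.
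3. Draw $n$ matrices $H$ uniformly from the unit sphere of $\mathrm{Sym}_d$. Keep the one that maximizes the smallest eigenvalue spacing of $\widehat\Pi(H)$. With $\widehat O$ the eigenvector matrix of $\widehat\Pi(H)$, set $W_1=\widehat O^TW_0$.
4. Divide row $j$ of $W_1$ by the first-half median of $|(W_1Y)_j/(W_1Y)_1|$. Call the result $W_2$.
5. With $x=W_2Y$, define a matrix $\widehat E$ with zero diagonal by the $2\times2$ systems
$$\operatorname{avg}_2\big[x_k\partial_jf_{jk}(x),\ x_j\partial_kf_{jk}(x)\big]\,(\widehat E_{jk},\widehat E_{kj})^T=\operatorname{avg}_2f_{jk}(x).$$

**Output:** $\widehat W=(I-\widehat E)W_2$, an estimate of $A^{-1}$.

Step 1 is an approximate Forster transform. For points in general position it takes time polynomial in $n$ and $d$ (Diakonikolas et al., 2023). Step 2 is a semidefinite program with the strictly feasible point $2\,\mathrm{Id}/(d+1)$. There is no tuning parameter.

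We use the loss $\ell(W,A)=\inf_P\|PWA-I\|_2$, where $P$ ranges over scaled permutations.

**Theorem 5.2.** There is $C_0$, depending only on $M$, with the following property. Let $d\ge2$, $\alpha\in(0,1)$ and $\bar d=d+\log(1/\alpha)$. If $n\ge C_0\bar d^{\,C_0}$, then for every model in $\mathcal M(M)$, with probability at least $1-\alpha$,
$$\ell(\widehat W,A)\le C_0\sqrt{\frac{d+\log(1/\alpha)}n}.$$

The bound involves neither an eigengap nor the condition number of $A$. We have not optimized the power of $d$ in the sample size condition. The rate itself is optimal.

**Theorem 5.3.** Let $n\ge d\ge2$. For any estimator $W$ based on the vectors $Y_1,\dots,Y_n$ themselves, some model in $\mathcal M(M)$ has $\ell(W,A)\ge c\sqrt{d/n}$ with probability at least $1/2$. Here $c>0$ is absolute.

**Remark 5.4.** An unknown center can be removed by pairwise differences, as in ECA, if $(\xi,\sigma)$ is independent of $Z$. The difference of two copies of $\mu+\xi Y$ is again of the above form, with scales $(\xi^2\sigma_j^2+\widetilde\xi^2\widetilde\sigma_j^2)^{1/2}$. Each new ratio lies between $\sigma_j/\sigma_k$ and $\widetilde\sigma_j/\widetilde\sigma_k$. By this and (A.6) below, the difference belongs to $\mathcal M(M')$, with $M'$ depending only on $M$.

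## A Proofs

### A.1 Proofs of Results in Section 3

After a linear change of variables, $Y=BS$ and $Y'=S'$. Let $b_j$ be the columns of $B$. Let $J$ index the unshared $b_j$, and $K$ the unshared $e_k$. Then $|J|=|K|$, and we may assume these sets are nonempty. The shared columns span $V=\{x:x_K=0\}$, and the submatrix $B_{K,J}$ is invertible. Put
$$R=1\vee\max_{j\in J}|S_j|,\qquad R'=1\vee\max_{k\in K}|S'_k|.$$

A *cone* is the set of positive multiples of a compact subset of the unit sphere. It is *thin for $Y$* if it misses $V$ and every line $\mathbb Rb_j$. It is *thin for $Y'$* if it misses $V$ and every line $\mathbb Re_k$. We use finitely many thin cones, and $\kappa\ge1$ is a constant large enough for all of them.

**Thin cones.** Let $\Omega$ be thin for $Y$. By compactness, on $\{Y\in\Omega\}$ there are $j\in J$ and $l\ne j$ with $\|Y\|\le\kappa\min(|S_j|,|S_l|)$. By independence, for every nondecreasing $\Phi\ge0$,
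$$\mathbb E[\Phi(\|Y\|);\,Y\in\Omega,\ \|Y\|>x]\le\delta(x)\,\mathbb E\Phi(\kappa R).\tag{A.1}$$
Here $\delta(x)=d\sum_l\{\mathbb P(\kappa|S_l|>x)+\mathbb P(\kappa|S_l'|>x)\}$, which tends to zero as $x\to\infty$.

**Cones around unshared columns.** For $j\in J$, choose a cone $\Omega_j$ that is thin for $Y'$ and has $\pm b_j$ in its interior. With probability at least $1/2$, the sources other than $S_j$ lie in a fixed bounded set. On that event, $|S_j|>\kappa$ implies $Y\in\Omega_j$ and $|S_j|\le\kappa\|Y\|$. Hence
$$\mathbb E\Phi(R)\le\Phi(\kappa)+2\sum_{j\in J}\mathbb E[\Phi(\kappa\|Y\|);\,Y\in\Omega_j].\tag{A.2}$$
Both inequalities also hold with the two vectors exchanged.

**A reference cone.** Take $v$ in the support of $S$ with no zero entry. Let $v^{(l)}$ be obtained by changing $v_l$ to another support point of $S_l$. As $d\ge3$, these $d+1$ vectors are pairwise non-proportional, and each has at least two nonzero entries. Their images under $B$ lie outside $V$, with at most one exception when $|J|=1$. So more than $|K|$ images lie outside $V$, and one of them avoids every $\mathbb Re_k$.

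A small cone $\Omega_0$ around that image is thin for both vectors. By (3.1), $\mathbb P(Y\in\Omega_0)=\mathbb P(Y'\in\Omega_0)>0$. Let $\rho$ have the law of $\|Y\|$ given $Y\in\Omega_0$, define $\rho'$ likewise, and take both independent of everything else. Then $\mathbb E\rho^{\mathrm i\tau}=\chi(\tau)\mathbb E\rho'^{\,\mathrm i\tau}$, so
$$\mathbb Eh(\rho'Y)=\mathbb Eh(\rho Y')\quad\text{for }h\text{ of degree }\mathrm i\tau,\ |\tau|<\tau_0.\tag{A.3}$$

**Lemma A.1.** The variables $R$ and $R'$ have finite moments of all positive orders. The laws of $\rho'Y$ and $\rho Y'$ coincide on $\mathbb R^d\setminus V$.

*Proof.* Let $\mathcal I=\{p\ge0:\mathbb ER^p+\mathbb ER'^p<\infty\}$, an interval containing zero.

*Step 1: if $\mathcal I$ contains some $p>0$, the second claim holds.* Let $f$ be a bounded function on the sphere that vanishes near $V$. Where $f(\operatorname{sgn}Y)\ne0$ we have $\|Y\|\le CR$, and similarly for $Y'$. For the same reason $\rho$ and $\rho'$ have $p$-th moments. Thus
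$$z\mapsto\mathbb E[f(\operatorname{sgn}Y)\|\rho'Y\|^z]-\mathbb E[f(\operatorname{sgn}Y')\|\rho Y'\|^z]$$
is continuous on $0\le\operatorname{Re}z\le p$ and analytic inside. By (A.3) it vanishes on a boundary segment, so it vanishes identically. Fourier uniqueness on the imaginary axis gives the claim.

*Step 2: $\mathcal I$ has no largest element.* Fix $p\in\mathcal I$. For $N\ge1$, $0<\epsilon\le\tau_0/(2N)$ and $0\le\lambda\le1\wedge(\tau_0/4)$, define
$$q(r)=\frac{1-(r\vee1)^{-\epsilon}}\epsilon,\qquad\Phi(r)=r^p\sum_{k=0}^N\frac{(\lambda q(r))^k}{k!}.$$
The function $q$ is bounded and nondecreasing, and $q(rs)\le q(r)+q(s)$. So $\Phi$ is nondecreasing, $\Phi(rs)\le\Phi(r)\Phi(s)$, and $\Phi(r)\le r^p(r\vee1)^\lambda$. We claim that
$$\mathbb E[\Phi(\|\rho'Y\|);Y\in\Omega_j]\le2+\mathbb E[\Phi(\|\rho Y'\|);Y'\in\Omega_j].\tag{A.4}$$

For $p>0$ this follows from Step 1. For $p=0$, let $\nu$ be the law of $\log\|\rho'Y\|$ restricted to $\{Y\in\Omega_j\}$, minus the law of $\log\|\rho Y'\|$ restricted to $\{Y'\in\Omega_j\}$. By (A.3), its Fourier transform vanishes on $(-\tau_0,\tau_0)$. Set
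$$F(z)=\int_{x>0}e^{zx}d\nu\quad(\operatorname{Re}z\le0),\qquad F(z)=-\int_{x\le0}e^{zx}d\nu\quad(\operatorname{Re}z\ge0).$$
The two definitions agree on $\mathrm i(-\tau_0,\tau_0)$. By Morera's theorem $F$ is analytic on $|z|<\tau_0$, and $|F|\le2$.

For $1\le k\le N$, the integral $\int q(e^x)^kd\nu$ is the $k$-th backward difference quotient of $F$ at zero, with step $\epsilon$. It equals $F^{(k)}$ at some point of $[-\tau_0/2,0]$. By Cauchy's estimate its modulus is at most $2\,k!\,(2/\tau_0)^k$. Since $\nu(\mathbb R)=0$, summing over $k$ gives (A.4).

Now put $m(\lambda)=\mathbb E\Phi(R)+\mathbb E\Phi(R')$, a polynomial in $\lambda$. Restricting to $\{\rho'\ge1/\kappa\}$, which has probability at least $1/2$, gives
$$\mathbb E[\Phi(\kappa\|Y\|);Y\in\Omega_j]\le2\Phi(\kappa^2)\,\mathbb E[\Phi(\|\rho'Y\|);Y\in\Omega_j].$$
With (A.2) and (A.4), this yields
$$\mathbb E\Phi(R)\le C+C\sum_{j\in J}\mathbb E\Phi(\rho)\cdot\mathbb E[\Phi(\|Y'\|);Y'\in\Omega_j].$$
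Both factors are expectations over thin cones. Splitting at any level $x\ge1$ and using (A.1), each is at most $C\{x^\lambda+\delta(x)m(\lambda)\}$. Adding the corresponding bound for $R'$,
$$m(\lambda)\le C_1\{x^\lambda+\delta(x)m(\lambda)\}^2,$$
where $C_1\ge m(0)$ does not depend on $x,\lambda,N,\epsilon$.

Choose $x$ with $\delta(x)\le1/(10C_1)$, and then an admissible $\lambda_0>0$ with $x^{\lambda_0}\le2$. On $[0,\lambda_0]$ the value $m=10C_1$ is impossible, as it would give $10C_1\le9C_1$. By continuity $m(\lambda_0)<10C_1$. Letting $\epsilon\to0$ and then $N\to\infty$ shows that $p+\lambda_0\in\mathcal I$.

*Step 3: $\mathcal I$ is unbounded.* Suppose $p_*=\sup\mathcal I<\infty$, and let $p\uparrow p_*$. Write $u_p=\mathbb ER^p$. Let $t_p$ be the largest value of $\mathbb E[\|Y\|^p;Y\in\Omega]$ over our cones that are thin for $Y$. Define $u_p'$ and $t_p'$ likewise. Then $t_p\le Cu_p$, and by (A.1), $t_p=o(u_p)$ if $u_p\to\infty$. Step 1 and (A.2) give
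$$u_p\le C+C\frac{\mathbb E\rho^p}{\mathbb E\rho'^p}\,t_p',\qquad u_p'\le C+C\frac{\mathbb E\rho'^p}{\mathbb E\rho^p}\,t_p.$$
If $u_p$ and $u_p'$ both diverge, multiplying gives $u_pu_p'=o(u_pu_p')$. If only $u_p$ diverges, then $t_p'$ is bounded, $\mathbb E\rho'^p\ge c$ and $\mathbb E\rho^p\le Ct_p$, so $u_p=o(u_p)$. Both conclusions are absurd, and the remaining case is symmetric. Hence $p_*\in\mathcal I$, contradicting Step 2. □

*Proof of Proposition 3.3.* *Step 1: a regression identity.* Fix $k\in K$. By Lemma A.1, $S_k'$ has a mean, which is therefore zero. For bounded $g$, the function $x_kg(x_{-k})$ vanishes on $V$. So the lemma gives
$$\mathbb E[\rho'Y_k\,g(\rho'Y_{-k})]=\mathbb E[\rho S_k'\,g(\rho S'_{-k})]=0.$$
Take $g=f(\operatorname{sgn}\cdot)\|\cdot\|^{\mathrm i\tau}$ with any real $\tau$. The left side becomes $\mathbb E\rho'^{\,1+\mathrm i\tau}\cdot\mathbb E[Y_kg(Y_{-k})]$. The first factor is analytic in $\tau$ and has isolated zeros. So the second vanishes for all $\tau$, by continuity. Together with the choice $g=1_{\{0\}}$, this proves $\mathbb E[Y_k\mid Y_{-k}]=0$.

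Only sources in $J$ appear in $Y_k$. Their log characteristic functions $\psi_j$ are smooth near zero. Dividing $\mathbb E[Y_ke^{\mathrm it^TY}]=0$ by the characteristic function of $Y$, we obtain
$$\sum_{j\in J}B_{kj}\,\psi_j'(b_j^Tt)=0\quad\text{for small }t\text{ with }t_k=0.\tag{A.5}$$

*Step 2: non-Gaussian sources come in pairs.* Suppose that $j\in J$, that $S_j$ is not Gaussian, and that $B_{kj}\ne0$. Such a $k\in K$ exists because $B_{K,J}$ is invertible. On the hyperplane $t_k=0$, each form $b_i^Tt$ with $i\in J$ is nonzero.

There must be another non-Gaussian source $j'$ in row $k$ whose form is proportional to $b_j^Tt$ on this hyperplane. Otherwise, for each other non-Gaussian term of (A.5), we could differentiate in a direction that kills that term but not $b_j^Tt$. Two more derivatives kill the Gaussian terms. Then $\psi_j$ would be a polynomial near zero, contrary to (C2).

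Thus $e_k$ is a combination of $b_j$ and $b_{j'}$, and these two columns have the same zero pattern outside row $k$. Both coefficients are nonzero because $e_k$ is unshared. The expansion of $e_k$ in the columns is unique, so $j$ and $j'$ are the only non-Gaussian sources in row $k$.

Since $B_{K,J}$ is invertible, these two columns cannot both vanish on $K\setminus\{k\}$. Hence $B_{k'j}\ne0$ for some $k'\in K\setminus\{k\}$. The partner of $j$ in row $k'$ has a nonzero entry in row $k$, so it is $j'$. Therefore
$$\operatorname{span}(b_j,b_{j'})=\operatorname{span}(e_k,e_{k'}).$$

*Step 3: a third coordinate excludes such a pair.* Choose $l\notin\{k,k'\}$. Neither $S_j$ nor $S_{j'}$ appears in $Y_l$. So every source common to $Y_k$ and $Y_l$ is Gaussian. Differentiating (A.5) in $t_l$ at zero gives $\sum_{i\in J}B_{ki}B_{li}\operatorname{Var}S_i=0$. Hence $Y_k$ and $Y_l$ are independent.

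Apply (3.1) to $|x_k|^{\mathrm ia}$, to $|x_l|^{\mathrm ib}$, and to their product. This gives $\chi(a+b)=\chi(a)\chi(b)$ for small $a,b$. So $\chi(\tau)=e^{\mathrm i\beta\tau}$ near zero, with $\beta$ real. After replacing $S'$ by $e^\beta S'$, (A.3) holds near zero with $\rho=\rho'=1$.

Step 1 of Lemma A.1 now shows that $Y$ and $Y'$ have the same law off $V$. Thus $Y_K$ and $S_K'$ have the same law off the origin, and hence everywhere. In particular, $Y_k$ and $Y_{k'}$ are independent. Both contain $S_j$, so (C1) makes $S_j$ Gaussian, a contradiction.

*Step 4: conclusion.* All sources in $J$ are Gaussian, and by symmetry so are all those in $K$. Equation (A.5) now says that the nonzero vector $\sum_{j\in J}B_{kj}\operatorname{Var}(S_j)b_j$ is a multiple of $e_k$. This holds for each $k\in K$, so the two sets of unshared columns have the same span. □

### A.2 Proofs of Results in Section 4

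**Lemma A.2.** Let $\mathbb R^d=V_1\oplus V_2$, and let $Y=U_1+U_2$ and $Y'=U_1'+U_2'$ be the corresponding decompositions. Suppose each has independent summands that are not identically zero. If $\operatorname{sgn}Y\overset{\mathsf d}=\operatorname{sgn}Y'$, then $U_1\approx U_1'$.

*Proof.* If $h$ has degree $\mathrm i\tau$ on $V_1$, then $h(u_1)\|u_2\|^{-\mathrm i\tau}$ is a function of $\operatorname{sgn}(u_1+u_2)$. So (3.1) holds with $\chi(\tau)=\mathbb E\|U_2'\|^{-\mathrm i\tau}/\mathbb E\|U_2\|^{-\mathrm i\tau}$. The sign law determines $\mathbb P(U_2\ne0)$, so $\chi(0)=1$. □

*Proof of Theorem 4.1.* *Step 1: the symmetry group is compact.* Let $Y=AS$. Let $G$ be the closed group of matrices $g$ with $|\det g|=1$ and $\operatorname{sgn}(gY)\overset{\mathsf d}=\operatorname{sgn}Y$.

Suppose $g_m\in G$ is unbounded. Along a subsequence, $g_m/\|g_m\|_2\to g$ with rank $r\in\{1,\dots,d-1\}$, and $g_m\ker g$ converges to a subspace $V'$ of dimension $d-r$. For every $x$, all limit points of $\operatorname{sgn}(g_mx)$ lie in $\operatorname{Im}g\cup V'$. So $Y$ is supported on this union.

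By symmetry, the support of $Y$ contains $2^d$ points $A(\pm v_1,\dots,\pm v_d)^T$ with all $v_j\ne0$. A subspace of dimension $r$ contains at most $2^r$ of them, and $2^r+2^{d-r}<2^d$. This contradiction shows that $G$ is compact.

After a linear change of variables, $G\subset O(d)$. Flipping the sign of one source, in either representation, is a reflection in $G$. Hence both matrices have orthogonal columns. Rescaling the sources and rotating, we may assume that $A=I$ and that $A'$ is orthogonal.

*Step 2: reflections whose normal has a zero entry.* Fix a non-Gaussian $S_j$. Let $r$ be a unit vector with $Q=I-2rr^T\in G$. Suppose $r_j\ne0$ and $r_l=0$ for some $l$. Apply Lemma A.2 to $S$ and $QS$, with $V_1=e_l^\perp$ and $V_2=\mathbb Re_l$. Proposition 3.3 gives $Qe_j=\pm e_i$ for some $i$. Since $Qe_j=e_j-2r_jr$,
$$r=\pm e_j\quad\text{or}\quad r=(\pm e_j\pm e_i)/\sqrt2\ \text{ with }i\ne j.\tag{$*$}$$

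*Step 3: every column of $A'$ has a zero entry.* Suppose a column $r$ has none. Its reflection and the coordinate reflections generate an irreducible group, because an invariant subspace is a coordinate subspace that contains $r$ or is orthogonal to it.

If this group is finite, (C3) gives $r_i^2\ge1/4$ for all $i$, which is impossible for $d\ge5$. If it is infinite, (C3) gives $G=O(d)$. Then a unit vector with exactly three nonzero entries, one of them the $j$-th, contradicts $(*)$.

*Step 4: $e_j$ is shared.* Suppose not. By $(*)$ and orthogonality, exactly two columns of $A'$ have a nonzero $j$-th entry. Up to sign they are $(e_j\pm e_i)/\sqrt2$, for a single $i$. Both representations therefore split along $P=\operatorname{span}(e_i,e_j)$ and $P^\perp$.

Since $\dim P^\perp\ge3$, Lemma A.2 and Proposition 3.3 show that the parts in $P^\perp$ agree up to a Gaussian block. Two nondegenerate Gaussian laws on one space have independent coordinates in a common basis. So we may choose representations whose columns in $P^\perp$ coincide.

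Let $V_2$ be spanned by one of these columns, and $V_1$ by $P$ and the others. Applying Lemma A.2 and Proposition 3.3 to $V_1$ shows that $e_j$ is shared, a contradiction.

By symmetry, every unshared source of either representation is Gaussian. The unshared columns of each matrix span the orthogonal complement of the shared ones. □

*Proof of Corollary 4.1.* Almost surely, the fitted sign laws $\nu_n$ converge weakly to the true law $\nu$, which charges no proper subspace. The reflections $Q_{n,j}=\widehat A_n(I-2e_je_j^T)\widehat A_n^{-1}$ preserve $\nu_n$. They are bounded. Otherwise a normalized subsequence would converge to a singular $g\ne0$. Since $\nu(\ker g)=0$, passing to the limit would show that $\nu$ is supported on $\operatorname{Im}g$.

So every subsequence has a further one along which the rank one projections $(I-Q_{n,j})/2$ converge. Their sum is $I$. Hence, after normalizing its columns, $\widehat A_n$ converges to an invertible $A'$.

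The sign law of $\widehat S^{(n)}$ then converges to a law that charges no coordinate hyperplane. Thus the differences $\log|\widehat S^{(n)}_j|-\log|\widehat S^{(n)}_k|$ are asymptotically tight. By independence, one common shift makes every $\log|\widehat S_j^{(n)}|$ asymptotically tight. A further subsequence gives a component vector $A'S'$ with symmetric sources and sign law $\nu$. Theorem 4.1 identifies its columns. □

### A.3 Proofs of Results in Section 5

*Proof of Theorem 5.1.* Put
$$v_j=\frac{\sigma_j^2}{1+2\lambda\sigma_j^2},\qquad z=\prod_l(1+2\lambda\sigma_l^2)^{-1/2},\qquad\Gamma_{jk}=\mathbb E\int_0^\infty\lambda\,v_jv_k\,z\,d\lambda.$$
Then $\Gamma\succeq0$. Using $\|y\|^{-4}=\int_0^\infty\lambda e^{-\lambda\|y\|^2}d\lambda$ and integrating over $Z$, we get $\mathbb E\theta_j^4=3\Gamma_{jj}$ and $\mathbb E\theta_j^2\theta_k^2=\Gamma_{jk}$ for $j\ne k$. So $\gamma$ is the minimum of
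$$\gamma_{jk}=\Gamma_{jj}+\Gamma_{kk}-2\Gamma_{jk}=\mathbb E\int_0^\infty\lambda(v_j-v_k)^2z\,d\lambda,$$
which proves the first claim.

By sign symmetry, $\mathcal K$ acts on diagonal matrices as $\Gamma+2\operatorname{diag}\Gamma$, and multiplies $e_je_k^T+e_ke_j^T$ by $2\Gamma_{jk}$. Take $N=2\operatorname{diag}\Gamma$. Then $\mathcal K-L_N$ acts on diagonal matrices as $\Gamma\succeq0$, and has eigenvalues $-\gamma_{jk}$ on their orthogonal complement. Every $\Pi\in\mathcal F$ satisfies $\|\Pi\|_{\mathsf F}^2\le\operatorname{Tr}\Pi=d$. Therefore
$$\langle\mathcal K,\Pi^*-\Pi\rangle=\langle\mathcal K-L_N,\Pi^*-\Pi\rangle\ge\gamma\,(d-\langle\Pi^*,\Pi\rangle)\ge\frac\gamma2\|\Pi-\Pi^*\|_{\mathsf F}^2.\qquad\square$$

*Proof of Theorem 5.2.* Constants depend only on $M$. We write $\Delta$ for any quantity bounded by $C\bar d^{\,C}/\sqrt n$. For $C_0$ large, each $\Delta$ below is smaller than any fixed inverse power of $\bar d$ that we need. We intersect fewer than ten events, each of probability at least $1-\alpha/10$.

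*Preliminaries.* The laws of $\log(\sigma_j/\sigma_k)$ allowed by (5.1) form a weakly compact family of nondegenerate laws. So there is $c_0>0$ such that, for each pair and some $x$,
$$\mathbb P\{\log(\sigma_j/\sigma_k)\le x-c_0\}\ge c_0,\qquad\mathbb P\{\log(\sigma_j/\sigma_k)\ge x+c_0\}\ge c_0.\tag{A.6}$$
Put $s=\operatorname{diag}(\sigma)Z$, so that $\mathbb E|s_j/s_k|^{1/M}\le C$. By (C4) and sign symmetry, there is a positive diagonal $D$ such that $\theta=\operatorname{sgn}(Ds)$ has $\mathbb E\theta\theta^T=I/d$. Since
$$1/d=\mathbb E\theta_j^2\le\mathbb E|D_js_j/(D_ks_k)|^{1/M},$$
we have $D_k/D_j\le(Cd)^M$.

Let $\sigma^\circ$ be $D\sigma$ divided by its smallest entry. By Markov's inequality, for some $T\le Cd^C$, the event $\mathcal E=\{\max_j\sigma_j^\circ\le T\}$ has probability at least $1-c_0/2$.

We need two curvature bounds. The first is
$$\gamma\ge cd^{-C}.\tag{A.7}$$
By (A.6), with probability at least $c_0/2$, both $\mathcal E$ and $|\log(\sigma^\circ_j/\sigma_k^\circ)|\ge c_0$ hold. On that event, for $\lambda\le1/(dT^2)$, the formula for $\gamma_{jk}$ with scales $\sigma^\circ$ has $z\ge e^{-1}$ and $|v_j-v_k|\ge c$. This proves (A.7).

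The second is that, for traceless symmetric $H$ with $\|H\|_{\mathsf F}=1$,
$$\mathbb E\{\|H\theta\|^2-(\theta^TH\theta)^2\}\ge cd^{-C}.\tag{A.8}$$
With $y=\operatorname{diag}(\sigma^\circ)Z$, the integrand equals $\|y\|^{-4}\sum_{j<k}p_{jk}(y)^2$, where $p_{jk}(y)=y_j(Hy)_k-y_k(Hy)_j$. For symmetric $Q$,
$$2\|Q\|_{\mathsf F}^2\le\mathbb E(Z^TQZ)^2\le(d+2)\|Q\|_{\mathsf F}^2.$$
As all $\sigma_j^\circ\ge1$, it follows that $\mathbb E_Zp_{jk}(y)^2\ge2\,\mathbb Ep_{jk}(Z)^2/(d+2)$. Also $\sum_{j<k}\mathbb Ep_{jk}(Z)^2=d$. On $\mathcal E$ we have $\|y\|\le T\|Z\|$, and $\|Z\|$ is independent of $\operatorname{sgn}Z$. This proves (A.8).

*Step 1 of the algorithm.* By Hoeffding's inequality in Hilbert space, the empirical second and fourth moment tensors of $\theta$ are within $\Delta$ of their means. Write $W_0AD^{-1}=aOe^{uH/2}$, where $a>0$, $O$ is orthogonal, $u\ge0$, and $H$ is as in (A.8). Let
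$$F(v)=\operatorname{avg}_1\log(\theta^Te^{vH}\theta).$$
Then $|F'(0)|\le\Delta$, and the definition of $W_0$ gives $|F'(u)|\le1/n$.

Each term of $F''(v)$ is the variance of the eigenvalues of $H$ under some probability weights. For $v\ge0$, these weights are at least $e^{-2v}$ times their values at zero. Thus $F''(v)\ge e^{-2v}F''(0)$, and $F''(0)\ge cd^{-C}$ by (A.8). Integrating over $[0,u]$ gives $u\le\Delta$.

*Steps 2 and 3.* These steps are orthogonally equivariant, so take $O=I$. Then $\|\widehat\theta_i-\theta_i\|\le\Delta$ for all $i$, and so $\|\widehat{\mathcal K}-\mathcal K\|_{\mathsf F}\le\Delta$. Theorem 5.1 gives
$$\frac\gamma2\|\widehat\Pi-\Pi^*\|_{\mathsf F}^2\le\Delta\|\widehat\Pi-\Pi^*\|_{\mathsf F}+\frac1n.$$
By (A.7), $\|\widehat\Pi-\Pi^*\|_{\mathsf F}\le\Delta$.

A uniform $H$ is a normalized standard Gaussian element of $\mathrm{Sym}_d$. Its diagonal entries are $cd^{-3}$-separated with probability at least $1/2$. So some draw has this property, except with probability $2^{-n}$. By the Weyl and Davis–Kahan inequalities, $\widehat O$ is within $\Delta$ of a signed permutation. After relabeling, and using the bound on $D_k/D_j$, we have $W_1A=aD(I+E_1)$ with $\|E_1\|_2\le\Delta$.

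*Step 4.* For each pair $j,k$, with probability at least $3/4$,
$$C^{-1}\le|s_j/s_k|\le C\quad\text{and}\quad\|s\|\le Cd^C\min(|s_j|,|s_k|).$$
By Hoeffding's inequality, for every pair this holds for most observations in the first half. So the $j$-th median is within a constant factor of $D_j/D_1$. Up to a scalar, we may therefore write
$$W_2A=(I+E)\Lambda,$$
where $\Lambda$ is diagonal with entries in $[1/C,C]$, $E$ has zero diagonal, and $\|E\|_2\le\Delta$.

Condition on the first half and absorb $\Lambda$ into $\sigma$. This changes the constants in (5.1), and the loss, by at most constant factors. Now $x=(I+E)s$.

*Step 5: the Jacobian.* Let $J_{jk}=\mathbb E[s_k\partial_jf_{jk}(s),\ s_j\partial_kf_{jk}(s)]$, and let $J^0_{jk}$ be its value at $\eta=0$. The integrands are bounded by an absolute constant. Direct differentiation shows that
$$\|J_{jk}-J^0_{jk}\|_2\le C\,\mathbb E\Big(1\wedge\frac{\eta\|s\|^2}{s_j^2+s_k^2}\Big)\le Cd\,\eta^{1/(2M)}.$$
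Given $\sigma$, the pair $(s_j+es_k,\ s_k+e's_j)$ is Gaussian with covariance $e\sigma_k^2+e'\sigma_j^2$. Its variances are unchanged to first order. Put $p=\sigma_j/(\sigma_j+\sigma_k)$ and $q=1-p$. Differentiating (C5) gives
$$J_{jk}^0=\mathbb E\begin{pmatrix}2q^2&2p^2\\4(p-q)q^2&4(p-q)p^2\end{pmatrix},\qquad\det J^0_{jk}=8\,\mathbb E[(p-\widetilde p)^2(p\widetilde q+\widetilde pq)],$$
where $(\widetilde p,\widetilde q)$ is an independent copy. The determinant is a positive continuous functional on our compact family of laws, so it is at least $c$. Hence $\|J_{jk}^{-1}\|_2\le C$.

*Step 5: the error.* The first and second derivatives of $f_{jk}$ at $x$ are bounded by $C\eta^{-1/2}/\|x\|$ and $C\eta^{-1}/\|x\|^2$. Therefore
$$f_{jk}(x)=f_{jk}(s)+\sum_{a,b}E_{ab}\,s_b\partial_af_{jk}(s)+O(\|E\|_2^2/\eta).$$
The function $f_{jk}$ is odd in coordinates $j$ and $k$, and even in the others. So $\mathbb Ef_{jk}(s)=0$, and $\mathbb E[s_b\partial_af_{jk}(s)]=0$ unless $\{a,b\}=\{j,k\}$.

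By Hoeffding's inequality and a union bound, $\|\operatorname{avg}_2f_{jk}(s)\|\le\Delta$, and every $\operatorname{avg}_2s_b\partial_af_{jk}(s)$ is within $\eta^{-1/2}\Delta$ of its mean. The coefficient matrix in Step 5 is thus within $\Delta/\eta$ of $J_{jk}$.

Define a matrix $\Xi(s)$ with zero diagonal by $(\Xi_{jk},\Xi_{kj})^T=J_{jk}^{-1}f_{jk}(s)$. Solving the systems gives, in spectral norm,
$$(I-\widehat E)(I+E)=I-\operatorname{avg}_2\Xi(s)+O(\bar d^{\,C}n^{-3/4}).$$
The entries of $\Xi(s)$ are bounded and centered. By sign symmetry, entries belonging to different unordered pairs are uncorrelated. So for unit vectors $u,v$, the variable $u^T\Xi(s)v$ has variance at most $C$ and modulus at most $Cd$. Bernstein's inequality over two $1/4$-nets, each of size at most $9^d$, yields
$$\|\operatorname{avg}_2\Xi(s)\|_2\le C\big(\sqrt{\bar d/n}+d\bar d/n\big).$$
For $C_0$ large, the term $\sqrt{\bar d/n}$ dominates all the others. □

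*Proof of Theorem 5.3.* Let the $\sigma_j$ be independent and uniform on $\{1,2\}$, which satisfies (5.1). The density $f$ of $s_1$ has $(\log f)''\ge-1$. So a shift by $a$ has Kullback–Leibler divergence at most $a^2/2$ from $f$.

Take $A_u=I+e_1u^T$ with $u_1=0$ and $\|u\|\le r$. The law of $A_us$ has divergence at most $Cr^2$ from that of $s$. Choose $8^{d-1}$ such vectors $u$ at mutual distance at least $r/8$.

Suppose $\ell(W,A_u)$ and $\ell(W,A_v)$ are both below a small $\epsilon$. Then some scaled permutation is within $C\epsilon$ of $A_u^{-1}A_v=I+e_1(v-u)^T$. It must be diagonal, so $\|u-v\|\le C\epsilon$. Hence an estimator with loss below $cr$ determines $u$. With $r$ a small multiple of $\sqrt{d/n}$, Fano's inequality bounds the error probability from below by
$$1-\frac{Cnr^2+\log2}{(d-1)\log8}\ge\frac12.\qquad\square$$
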